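# High-dimensional Location Estimation with Gaussian Error via Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A known distribution $f$ on $\mathbb R^d$ is translated by an unknown vector $\lambda$, which must be recovered from $n$ samples. Gupta, Lee and Price showed that the error can be made to obey a Euclidean tail bound resembling that of $\mathcal N(0,\mathcal I_R^{-1}/n)$, where $\mathcal I_R$ is the Fisher information of $f*\mathcal N(0,R)$. We show that the error can be given the Gaussian law itself. For every $f$, with no moment assumption, we construct a randomized estimator whose error is within total variation distance $\delta$ of $\mathcal N(0,(1+\eta)\mathcal I_R^{-1}/n)$. It needs $O_\eta(\kappa\log\kappa\,(\log\log\kappa)^2(d+\log\frac1\delta))$ samples, where $\kappa$ is the squared ratio of the spread of $f$ to the smoothing radius. The earlier requirement was quadratic in $\kappa$. One estimator therefore attains the Gaussian deviation bound, with sharp constants, in every norm. We also show that $\Omega(\kappa\log\kappa\log\frac d\delta)$ samples are necessary.

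## 1 Introduction

Suppose we observe $X_j=\lambda+\xi_j$ for $j=1,\dots,n$, where the $\xi_j$ are independent draws from a known distribution $f$ on $\mathbb R^d$. For regular $f$, the error of the maximum likelihood estimate is asymptotically $\mathcal N(0,\mathcal I^{-1}/n)$, with $\mathcal I$ the Fisher information. This convergence is not uniform in $f$, because fine features of a density can contribute information that a moderate sample cannot use.

Gupta, Lee, Price and Valiant (2022) proposed replacing $\mathcal I$ by the *smoothed* Fisher information $\mathcal I_R$, that of $f*\mathcal N(0,R)$. The main theorem of Gupta, Lee and Price (2023a, Theorems 1.2 and 4.1) carries this to high dimensions. Let $f$ have covariance $\Sigma$, let $R=r^2I$, and assume $\kappa_0=\|\Sigma\|/r^2\ge1$. For $M\succeq0$ put $T=M^{1/2}\mathcal I_R^{-1}M^{1/2}$, and write $d_{\rm eff}(A)=\operatorname{Tr}A/\|A\|$. If
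$$n\ge C_\eta\,\kappa_0^2\Big(\log\tfrac2\delta+d_{\rm eff}(T)+\frac{d_{\rm eff}(\Sigma)^2}{d_{\rm eff}(T)}\Big),\tag{1}$$
then with probability $1-\delta$ their estimator satisfies
$$|M^{1/2}(\hat\lambda-\lambda)|\le(1+\eta)\sqrt{\frac{\operatorname{Tr}T}{n}}+5\sqrt{\frac{\|T\|\log(4/\delta)}{n}}.\tag{2}$$

**From tail bounds to the law of the error.** The asymptotic theory describes the whole distribution of the error, whereas (2) bounds only quadratic norms. A Berry–Esseen theorem would not close this gap, since an error of order $n^{-1/2}$ says nothing about rarer events. We ask whether the Gaussian law is attainable to accuracy $\delta$ with a sample size linear in $d+\log\frac1\delta$.

**Our results.** It is, if we give up a factor $1+\eta$ in the covariance. For $\xi\sim f$ and any $R\succ0$, define
$$\kappa=1+\sup_{u\ne0}\frac{\operatorname{IQR}(u\cdot\xi)^2}{u^\top Ru},\qquad \Lambda=3+\log\kappa,$$
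where IQR is the interquartile range. This $\kappa$ is finite for every $f$. In the setting of (1), Chebyshev's inequality gives $\kappa\le17\kappa_0$.

**Theorem 1.1 (Gaussian error).** *There is an absolute constant $C$ such that the following holds. Let $f$ be any distribution on $\mathbb R^d$, let $R\succ0$, and let $0<\eta,\delta\le1$. If*
$$n\ge C\eta^{-3}\,\kappa\Lambda(\log\Lambda)^2\Big(d\log\frac e\eta+\log\frac1\delta\Big),\tag{3}$$
*then there is a randomized estimator $\hat\lambda$ such that, for every $\lambda\in\mathbb R^d$,*
$$d_{\rm TV}\Big(\operatorname{Law}(\hat\lambda),\ \mathcal N\big(\lambda,\tfrac{1+\eta}{n}\mathcal I_R^{-1}\big)\Big)\le\delta.\tag{4}$$

Any test, confidence set or shrinkage rule designed for a Gaussian observation can thus be applied to $\hat\lambda$, and its failure probability changes by at most $\delta$. Applying the theorem with $\delta/2$, together with Gaussian concentration, gives the following.

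**Corollary 1.2 (All norms).** *Assume (3), with a larger $C$. For any seminorm $\mathsf N$, let $\sigma=\sup_{|u|=1}\mathsf N(\mathcal I_R^{-1/2}u)$ and $Z\sim\mathcal N(0,I)$. With probability $1-\delta$,*
$$\mathsf N(\hat\lambda-\lambda)\le\sqrt{\tfrac{1+\eta}{n}}\Big(\mathbb E\,\mathsf N(\mathcal I_R^{-1/2}Z)+\sigma\sqrt{2\log\tfrac2\delta}\Big).$$
*The estimator does not depend on $\mathsf N$.*

For quadratic norms, this replaces the 5 in (2) by $\sqrt{2(1+\eta)}$. The sample size also improves. For the Mahalanobis norm, (1) requires $\kappa_0^2(d+\log\frac1\delta)$ samples, and for spherical $\Sigma$ and rank-one $M$ it requires $\kappa_0^2d^2$. In the Mahalanobis case, the admissible smoothing radius falls from the fourth root of $(d+\log\frac1\delta)/n$ to its square root, up to logarithms. Little more is possible.

**Theorem 1.3 (Lower bound).** *There is an absolute $c>0$ such that the following holds for $R=I$, $d\ge1$, $\delta\le1/256$ and all $\bar\kappa\ge1/c$. There are a distribution with $\kappa\le\bar\kappa$ and a sample size $n\ge c\,\bar\kappa\log\bar\kappa\,\log(d/\delta)$ for which no estimator satisfies (4) for all $\lambda$, even with $\eta=1$.*

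For fixed $\eta$ and $d=O(\log\frac1\delta)$, condition (3) is therefore optimal up to the factor $(\log\Lambda)^2$.

Condition (3) involves the ambient dimension, so it is not always weaker than (1). For $M=I$ it is stronger by at most a factor $O_\eta(\Lambda\log^2\Lambda)$, because $r^2I\preceq\mathcal I_R^{-1}\preceq\Sigma+r^2I$ forces $d_{\rm eff}(T)\ge d/(2\kappa_0)$. The gap can be larger when $M$ and $\Sigma$ both have low rank. The following complement gives the sharp constant in these cases too.

**Proposition 1.4.** *Under (1), with a suitable $C_\eta$, the estimator of Gupta, Lee and Price (2023a) satisfies (2) with $5$ replaced by $(1+\eta)\sqrt2$.*

### 1.1 Notation

For complex vectors, $x\cdot y=\sum x_iy_i$, $x^2=x\cdot x$, and $|x|$ is the Hermitian norm. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_q$ for $L^q$ norms. The letters $C,c$ denote positive absolute constants, and $Z,Z_j$ denote fresh standard Gaussian vectors.

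Theorem 1.1 is invariant under linear changes of variables, so **we take $R=I$** and write $\mathcal I=\mathcal I_R$ from now on. Let $p$ be the density of $\Xi=\xi+Z$. Put $h=-\nabla\log p$ and $\mu(\theta)=\mathbb E\,h(\Xi+\theta)$.

## 2 Related work

The closest work is that of Gupta, Lee and Price (2023a). We follow them in refining an initial estimate with the smoothed score on fresh samples. Subsequent work on finite-sample location estimation has concentrated on one dimension. It covers unknown symmetric distributions (Gupta, Lee and Price, 2023b), minimax estimators for known $f$ (Gupta, Lee, Price and Valiant, 2023), and Hellinger two-point rates (Compton and Valiant, 2025; Wang and Gao, 2026). These papers bound the size of the error and do not prescribe its law.

In the language of Le Cam (1964), Theorem 1.1 bounds a one-sided deficiency with respect to a Gaussian shift experiment. Lou, Bresler and Pananjady (2024) obtain exponentially small deficiencies for single Laplace, Erlang and uniform observations, at the price of a variance that grows as $\delta\to0$. They build a signed kernel and discard its negative part, and Lemma A.3 has the same form. Our source distribution is arbitrary, and our covariance stays within $1+\eta$ of $\mathcal I_R^{-1}/n$.

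Katsevich and Katsevich (2026) showed that expanding the *logarithm* of a Laplace integral remains valid nearly up to $d\asymp n$. Section 4 uses the same principle, at an order that grows with $d+\log\frac1\delta$. Its tools are the flow equation of Polchinski (1984) and Cauchy's method of majorants. Truncating a divergent series to obtain an exponentially small remainder is classical, as in Neishtadt (1984). Lemma A.7 uses the inclusion–exclusion over sources familiar from counting acyclic digraphs (Robinson, 1973; Stanley, 1973).

## 3 High-dimensional location estimation

This section describes the estimator. Appendix A contains the full analysis. We begin with a local procedure, which assumes an initial estimate with Gaussian error.

> **Algorithm 1: Local estimator**
>
> **Input:** $f$, $N$ samples, and an independent estimate $\lambda_1$ with a known spherical Gaussian error law.
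>
> 1. Compute $\bar h=\frac1N\sum_jh(X_j+Z_j-\lambda_1)$.
> 2. Solve $\mu(\hat\theta)=\bar h$ subject to $|\hat\theta|\le r_0$, with $r_0$ from Lemma A.5. If there is no solution, set $\hat\theta=0$.
> 3. Draw $\zeta$ from the law constructed in Lemma A.6. Return $\lambda_1+\hat\theta+(N\mathcal I)^{-1/2}(\zeta+\sqrt\eta Z)$.

After Step 2, the normalized error has a transform close to $e^{w^2/2+V(w)}$, for a known function $V$. Step 3 cancels $V$ by adding noise with transform $e^{\eta w^2/2-V(w)}$. The difficulty is to show that such noise exists. When $n\asymp d$, the correction $V$ can be a constant multiple of $d$, so the required density is not a small perturbation of a Gaussian. We control its logarithm instead, and positivity follows.

**Getting an initial estimate.** A robust estimate $\lambda_0$ is easy to find, but its error is not Gaussian. We therefore need a second procedure, whose output law is essentially the same for every small value of $\lambda-\lambda_0$. We add Gaussian noise to each sample and then redraw that noise from its conditional law, computed as if $\lambda=\lambda_0$. The original and redrawn noises are then both Gaussian. This gives dimension-free operator bounds, which let us invert the dependence on $\lambda-\lambda_0$.

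> **Algorithm 2: Global estimator**
>
> **Input:** $f$, $n$ samples, $\eta$ and $\delta$.
>
> 1. Compute $\lambda_0$ from directional quantiles of $\Theta(\eta n)$ samples.
> 2. Use $\Theta(\eta n)$ more samples to produce $\lambda_1$ with Gaussian error (Lemma A.8).
> 3. Run Algorithm 1 on the remaining samples. Add Gaussian noise to bring the covariance up to the value in (4).

**Comparison to prior work.** Gupta, Lee and Price take one Newton step, which replaces $\mu$ by its linearization. The resulting bias is quadratic in the initial error and leads to the factor $\kappa_0^2$ in (1). Inverting $\mu$ avoids it. Our added noise has a computational cost: its density involves a polynomial of degree $O_\eta(d+\log\frac1\delta)$ in $d$ variables, and we do not claim polynomial running time.

## 4 Heat flow for small series

Fix $0<\eta\le1$ and an integer $K\ge d\log(e/\eta)$, and put $Q=\sqrt{K/\eta}$. We consider polynomials in at most four vector variables from $\mathbb C^d$, with concatenation $v$. Let $|P|_j$ be the supremum over $|v|\le1$ of the modulus of the degree-$j$ part of $P$, and set $\|P\|_*=\sum_jQ^j|P|_j$.

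A *series* is an expression $U=\sum_{k=1}^Kt^kU_k$, where $U_k$ is a real polynomial of degree at most $k+2$. It is **$a$-small** if $\|U_k\|_*\le Ka^k$ for every $k$. Adding two such series, or making a real linear substitution of bounded norm, multiplies $a$ by at most a constant.

Exponentials and logarithms of series are taken modulo $t^{K+1}$. We write $[e^U]_t$ for the resulting polynomial, which has degree at most $3K$ in $v$. Its value at $t=1$ is $[e^U]$.

Call a function $F$ **cubic at radius $\rho$** if it is holomorphic and bounded by $C\rho^2$ when each vector argument has norm below $\rho$, is real at real points, and has no Taylor terms of degree below three. We identify $F$ with the series $t^{-2}F(tv)$. By Cauchy's estimate, for all $k\ge1$,
$$\|F_k\|_*\le CQ^2(Q/\rho)^k\le K\big(C\sqrt{K/\eta^3}\,/\rho\big)^k.\tag{5}$$

**Theorem 4.1.** *Let $B$ be real symmetric with $\|B\|\le1/\eta$, and let $\Delta_B=\operatorname{Tr}(B\nabla^2)$. If $F$ is an $a$-small series, then $\log(e^{\Delta_B/2}e^F)$ is a $Ca$-small series.*

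The matrix $B$ may have negative eigenvalues, so the theorem covers deconvolution. The main point is that the Laplacian costs $j(j+d)$ on polynomials of degree $j$, rather than $j^2d$. This is why $d$ and $\log\frac1\delta$ add in (3) instead of multiplying.

*Proof.* Rescaling $v$ reduces to $\eta=1$.

**Derivative bounds.** Let $P$ be homogeneous of degree $1\le j\le K+2$ with $|P|_j=1$, and let $|v|=1$. Cauchy's estimate on discs of radius $1/j$ gives $|\nabla P(v)|\le Cj$ and, after polarization, $\|\nabla^2P(v)\|\le Cj^2$.

If $u$ is a unit vector Hermitian-orthogonal to $v$, then $|P(v+su)|\le(1+|s|^2)^{j/2}$. In these directions we can use discs of radius $j^{-1/2}$, so the Hessian restricted to $v^\perp$ has norm at most $Cj$. The full Hessian differs from this restriction by a matrix of rank at most two. Its nuclear norm is thus at most $C(jd+j^2)$, and
$$|\Delta_BP|_{j-2}\le CjK.$$

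**A scalar majorant.** The series $U(\tau)=\log(e^{\tau\Delta_B/2}e^F)$ satisfies
$$\partial_\tau U=\tfrac12\Delta_BU+\tfrac12\nabla U\cdot B\nabla U.$$
Induction on $k$ gives $\deg U_k\le k+2$. For a small constant $\epsilon$, define
$$u(\tau,x)=\sum_ju_j(\tau)x^j=\frac1K\sum_{k\le K}(\epsilon/a)^k\sum_jK^{j/2}|U_k(\tau)|_j\,x^j.$$
The coefficients are Lipschitz in $\tau\in[0,1]$. By the derivative bounds, for almost every $\tau$ and coefficientwise in $x$,
$$\partial_\tau u\le C_0\Big(\sum_{j\ge2}ju_jx^{j-2}+(\partial_xu)^2\Big).$$
Writing $q=\partial_xu$, we obtain for $x\ge1$
$$\partial_\tau u\le C_0(q+q^2),\qquad\partial_\tau q\le C_0(1+2q)\,\partial_xq.$$

**Final bound.** Along the path $x=1+3C_0(1-\tau)$, both $u$ and $q$ are nonincreasing as long as $q\le1$. At $\tau=0$ both are at most $\sum_{k\ge1}\epsilon^k(k+2)(1+3C_0)^{k+2}$, which is below $1/2$ for small $\epsilon$. Hence $u(1,1)\le1$, and so $\|U_k(1)\|_*\le K(a/\epsilon)^k$. ∎

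## 5 Conclusion and future work

Samples from any known location family can be converted, with exponentially small error, into a Gaussian observation that retains nearly all of the smoothed Fisher information. The necessary dependence on dimension lies between $\log d$ and $d$, and we have not determined it. It also remains open whether the factor $(\log\log\kappa)^2$ can be removed, and whether the conversion can run in polynomial time.

## A Complete analysis of high-dimensional location estimation

### A.1 From series to distributions

Keep $\eta,K,Q$ from Section 4. Let $b$ be a sufficiently large absolute constant. Constants $C,c$ do not depend on $b$, while $C_b$ may. We use the following terms.

- *Small* means $Cb^{-3}e^{-b}$-small.
- *Cubic* means cubic at a radius $\rho\ge b^3e^b\sqrt{K/\eta^3}$. By (5), cubic functions are small.
- A vector is *in range* if its norm is at most $bQ$.
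- $A\simeq A'$ means $|A-A'|\le e^{(C-b/2)K}$.
- A random vector $X$ is *light* if $\mathbb Ee^{\sqrt{\eta K}|X|}\le e^{CK}$.

A $1/2$-net of the sphere with at most $5^d$ points shows that $X$ is light if $\mathbb Ee^{z\cdot X}\le e^{CK}$ for all real $z$ with $|z|=2\sqrt{\eta K}$. In particular, $\gamma Z$ is light for $\gamma^2\le1/\eta$.

**Lemma A.1 (Truncation).** *Let $U$ be small and $|v|\le10bQ$. There is $t_*=ce^b$ such that:*

1. *For $|t|\le t_*$, we have $|\sum_kt^kU_k(v)|\le K$ and $|[e^U]_t(v)|\le2e^K$. Also $[e^U](v)\simeq\exp\sum_kU_k(v)$, and $[e^U](v)>0$ if $v$ is real. For a cubic function, the sums may run over all $k\ge1$.*
2. *If $U$ has a further argument and $X$ is light, then $\mathbb E\big[1+|[e^U](X,v)|\,;\,|X|>bQ\big]\simeq0$.*

*Proof.* We have $|U_k(v)|\le(10b)^{3k}\|U_k\|_*\le K(4t_*)^{-k}$. So the sum has modulus at most $K$ for $|t|\le2t_*$, and the coefficient of $t^k$ in its exponential has modulus at most $e^K(2t_*)^{-k}$. This bounds $[e^U]_t$. It also bounds the remainder at $t=1$ by $e^K(2t_*)^{-K}<e^{-K}$. Positivity follows because the exponential is at least $e^{-K}$ at real points.

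For part 2, let $y=|X|/(bQ)>1$. The maximum principle for polynomials of degree $3K$ gives $|[e^U](X,v)|\le e^{CK}y^{3K}$. For $b\ge6$ this is at most $e^{(C-b/2)K}e^{byK}$. Finally, $byK=\sqrt{\eta K}|X|$. ∎

Given small series $F(z,x)$ and $H(w,s,x)$, define $(F\star H)(w,x)$ by
$$e^{F\star H}=e^{\partial_s\cdot\partial_z}\,e^{\Delta_s/2}\,e^{F(z,x)+H(w,s,x)}\Big|_{s=z=w}.$$
It is small, by two applications of Theorem 4.1.

**Lemma A.2 (Expectations).** *Let $F$ be cubic, $H$ small, and $x$ real and in range. Suppose $\mathbb Ee^{z\cdot S}=e^{z^2/2+F(z,x)}$ for $|z|<\rho$. Then $S$ is light, and for imaginary $w$ in range,*
$$\mathbb E\,e^{w\cdot S}[e^H](w,S,x)\simeq e^{w^2/2}[e^{F\star H}](w,x).$$

*Proof.* Lightness follows from $|F|\le K$ in Lemma A.1. Define
$$q_t(s)=(e^{\Delta_s/2}[e^H]_t)(w,w+s,x),\qquad\Gamma(t)=q_t(\partial_z)\,e^{t^{-2}F(tz,tx)}\big|_{z=w}.$$
Differentiating the transform of $S$ shows that the left side of the claim is exactly $e^{w^2/2}\Gamma(1)$. The degree-$K$ Taylor polynomial of $\Gamma$ is $[e^{F\star H}]_t$. Since $|e^{w^2/2}|\le1$, Cauchy's estimate reduces the claim to showing $|\Gamma(t)|\le e^{CK}$ for $|t|\le t_*$.

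Let $W$ be a standard complex Gaussian vector. If $q,g$ are homogeneous of degree $j\le3K$, then $q(\partial)g=\mathbb E\,q(\overline W)g(W)$. Also $\mathbb E|W|^{2j}\le(d+j)^j\le(4K)^j$. Summing over degrees, for any $q$ of degree at most $3K$ and any holomorphic $g$,
$$|q(\partial)g(0)|\le\sum_{j\ge0}(4/9)^j\sup_{|s|\le3\sqrt K}|q(s)|\sup_{|s|\le3\sqrt K}|g(s)|.$$
For the two functions defining $\Gamma$, both suprema are at most $2e^K$, by Theorem 4.1 and Lemma A.1. ∎

**Lemma A.3 (Noise).** *Let $V(w,s)$ be small with $V(0,s)=0$. For real $s$ in range there are probability laws $\nu_s$, measurable in $s$, such that for imaginary $w$ in range,*
$$\mathbb E_{\zeta\sim\nu_s}e^{w\cdot\zeta}\simeq e^{\eta w^2/2}[e^V](w,s).$$

*Proof.* The series $U=\log(e^{-\Delta_w/(2\eta)}e^V)$ is small. Let $P=[e^U](\cdot,s)$ and $g\sim\mathcal N(0,I/\eta)$. Then
$$\mathbb E\,e^{\eta w\cdot g}P(g)=e^{\eta w^2/2}\,\mathbb EP(g+w)=e^{\eta w^2/2}[e^V](w,s).$$
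In particular $\mathbb EP(g)=1$. By Lemma A.1, $P$ is positive in range, and the contribution from out of range is $\simeq0$. Restrict the law of $g$ to the range, reweight it by $P$, and normalize. Take $\nu_s$ to be the resulting law of $\eta g$. ∎

**Lemma A.4 (Total variation).** *Suppose $\sigma^2\le2$ and $\mathbb Ee^{w\cdot X}\simeq e^{\sigma^2w^2/2}$ for all imaginary $w$ in range. Then $X+\sqrt\eta Z$ is within $e^{-2K}$ of $\mathcal N(0,(\sigma^2+\eta)I)$ in total variation.*

*Proof.* By Fourier inversion, the two densities differ everywhere by at most
$$(2\pi\eta)^{-d/2}\big(e^{(C-b/2)K}+2\,\mathbb P(|Z|>b\sqrt K)\big).$$
This is $\simeq0$, since $\eta^{-d}\le e^K$. The ball of radius $7\sqrt K$ has volume at most $e^{49\pi K}$ and carries all but $e^{-4K}$ of the target Gaussian. The distance is therefore at most $e^{-4K}+e^{(C-b/2)K}\le e^{-2K}$. ∎

### A.2 Properties of the smoothed score

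Gupta, Lee, Price and Valiant (2022, Lemmas 3.1 and 3.2) show that any one-dimensional law, smoothed by $\mathcal N(0,\sigma^2)$, has Fisher information between $c/(\operatorname{IQR}+\sigma)^2$ and $1/\sigma^2$. In $d$ dimensions, the negative score of $\xi+\sigma Z$ is the conditional expectation of $Z/\sigma$. Conditioning only on a one-dimensional projection decreases its variance, so
$$\frac{c}{\kappa+\sigma^2}I\preceq\mathcal I_{\sigma^2I}\preceq\frac1{\sigma^2}I.\tag{6}$$

Abbreviate $h=h(\Xi)=\mathbb E[Z\mid\Xi]$ and $|z|_{\mathcal I}=|\mathcal I^{1/2}z|$. The likelihood ratio
$$\ell_\theta=\frac{p(\Xi-\theta)}{p(\Xi)}=\mathbb E[e^{\theta\cdot Z-\theta^2/2}\mid\Xi]$$
is entire in $\theta$, has mean one, and satisfies $\|\ell_\theta\|_q\le e^{q|\theta|^2/2}$ for $q\ge1$. Hence $\mu(\theta)=\mathbb E\,h\ell_\theta$ is entire, with $\mu(0)=0$ and $D\mu(0)=\mathcal I$.

**Lemma A.5.** *There is $r_0=c/(\sqrt\Lambda\log\Lambda)$ such that, for complex $|z|,|\theta|\le r_0$:*

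1. *$\Phi(z,\theta)=\log\mathbb E[e^{z\cdot h}\ell_\theta]-z\cdot\mu(\theta)$ is holomorphic, and $|\Phi(z,\theta)|\le C|z|_{\mathcal I}^2$.*
2. *$\|\mathcal I^{-1/2}D\mu(\theta)\mathcal I^{-1/2}-I\|\le1/2$.*

*Proof.* We have $\|z\cdot h\|_2=|z|_{\mathcal I}$. By Jensen's inequality and (6), $\|z\cdot h\|_4\le C|z|\le C\sqrt\kappa|z|_{\mathcal I}$. For $q\ge1$ and any random variable $Y$, Hölder's inequality gives
$$\mathbb E|z\cdot h|^2|Y|\le\|z\cdot h\|_2^{2-2/q}\|z\cdot h\|_4^{2/q}\|Y\|_{2q}\le Ce^{\Lambda/q}|z|_{\mathcal I}^2\|Y\|_{2q}.\tag{7}$$

For part 1, take $q=\Lambda$ and $Y=e^{|z\cdot h|}\ell_\theta$. Then $\|Y\|_{2\Lambda}\le C$, because $|z|,|\theta|\le\Lambda^{-1/2}$. Thus
$$\mathbb Ee^{z\cdot h}\ell_\theta=1+z\cdot\mu(\theta)+O(|z|_{\mathcal I}^2).$$
Since $|z\cdot\mu(\theta)|\le C|z|_{\mathcal I}\le Cr_0$, we may take logarithms.

For part 2, fix real $y,z$ with $|y|_{\mathcal I}=|z|_{\mathcal I}=1$, and let $\psi(\theta)=z\cdot D\mu(\theta)y$. For real $\theta$,
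$$\psi(\theta)=\int(z\cdot h(x))\,(y\cdot h(x-\theta))\,p(x-\theta)\,dx.$$
Apply Cauchy–Schwarz, and then (7) with $q=1+\sqrt\Lambda/|\theta|$:
$$|\psi(\theta)|^2\le\mathbb E(z\cdot h)^2\ell_\theta\le Ce^{2\sqrt\Lambda|\theta|+|\theta|^2}.$$
For complex $\theta$, Cauchy's estimate for $\ell_\theta$ in $L^2$ gives $|\psi(\theta)|\le C\sqrt\kappa\,e^{(|\theta|+1)^2}$.

Now let $|\theta|\le r_1=1/(\sqrt\Lambda\log\Lambda)$. Write $\theta=\theta_0+i\beta u$ with $\theta_0,u$ real, $|u|=1$ and $\beta\ge0$. Consider $g(s)=\psi(\theta_0+su/\sqrt\Lambda)$ on the upper half-disc of radius $\Lambda$. The two bounds above give $\log|g(s)|\le C+C|s|$ on its boundary. For $s=|s|e^{i\phi}$ in the half-disc, the harmonic function
$$\omega(s)=\operatorname{Im}\Big(s\log\frac{ie\Lambda}{s}\Big)=|s|\Big(\sin\phi\,\log\frac{e\Lambda}{|s|}+\big(\tfrac\pi2-\phi\big)\cos\phi\Big)$$
is at least $|s|(\sin^2\phi+\cos^2\phi)=|s|$. The maximum principle gives $\log|g|\le C+C\omega$ throughout. Since $\beta\sqrt\Lambda\le1/\log\Lambda$, we have $\omega(i\beta\sqrt\Lambda)\le3$, so $|\psi(\theta)|\le C$.

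The matrix $\mathcal I^{-1/2}D\mu(\theta)\mathcal I^{-1/2}$ is therefore bounded by $C$ for $|\theta|\le r_1$, and it equals $I$ at zero. The Schwarz lemma proves part 2. ∎

### A.3 Local estimation

**Lemma A.6.** *Suppose $\lambda-\lambda_1\sim\mathcal N(0,\gamma^2\kappa I/N)$ with $\gamma^2\le1/\eta$, and $N\ge C_b\eta^{-3}\kappa K/r_0^2$. There is a law for $\zeta$, not depending on $\lambda$, for which the output of Algorithm 1 is within $e^{-2K}$ of $\mathcal N(\lambda,(1+2\eta)\mathcal I^{-1}/N)$ in total variation.*

*Proof.* Put $\theta=\lambda-\lambda_1$ and $\rho=cr_0\sqrt{N/\kappa}$, and define
$$x=\sqrt{N/\kappa}\,\theta,\qquad S=\sqrt N\,\mathcal I^{-1/2}(\bar h-\mu(\theta)),\qquad W=\sqrt N\,\mathcal I^{1/2}(\hat\theta-\theta).$$
Then $x\sim\mathcal N(0,\gamma^2I)$ is light. Given $x$, we have $\mathbb Ee^{z\cdot S}=e^{z^2/2+F(z,x)}$, where
$$F(z,x)=N\Phi\big(\mathcal I^{-1/2}z/\sqrt N,\ \sqrt{\kappa/N}\,x\big)-z^2/2.\tag{8}$$
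By (6) and Lemma A.5, $|F|\le C|z|^2$ for $|z|,|x|\le\rho$. The quadratic part of $\Phi$ is $z\cdot\mathcal Iz/2$, so $F$ is cubic.

**Inverting the mean score.** For complex $|y|,|x|\le2\rho$, let
$$A_x(y)=\sqrt N\,\mathcal I^{-1/2}\big(\mu(\theta+\mathcal I^{-1/2}y/\sqrt N)-\mu(\theta)\big).$$
Lemma A.5 gives $\|DA_x-I\|\le1/2$. For $|s|\le\rho$, the contraction $y\mapsto s+y-A_x(y)$ has a fixed point $\Psi(s,x)$ with $|\Psi|\le2|s|$. It is holomorphic, real at real points, and equal to $s$ up to second-order terms. So
$$H(w,s,x)=w\cdot(\Psi(s,x)-s)$$
is cubic. Lemma A.5 also makes $\mu$ injective on the ball of radius $r_0$. Hence $W=\Psi(S,x)$ whenever $S$ and $x$ are in range.

**The transform of the error.** Define the small series $V(w)=\log(e^{\gamma^2\Delta_x/2}e^{F\star H})|_{x=0}$. It satisfies $V(0)=0$, because $H$ vanishes at $w=0$ and $F$ at $z=0$. For imaginary $w$ in range, Lemmas A.1 and A.2 give
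$$\begin{aligned}
\mathbb Ee^{w\cdot W}&\simeq\mathbb E\big[e^{w\cdot S+H(w,S,x)};\ S,x\text{ in range}\big]\\
&\simeq\mathbb E\big[e^{w\cdot S}[e^H](w,S,x);\ x\text{ in range}\big]\\
&\simeq e^{w^2/2}\,\mathbb E\big[[e^{F\star H}](w,x);\ x\text{ in range}\big]\simeq e^{w^2/2}[e^V](w).
\end{aligned}$$

**Cancellation.** Draw $\zeta$ independently from the law that Lemma A.3 assigns to $-V$. By Lemma A.1,
$$\mathbb Ee^{w\cdot(W+\zeta)}\simeq e^{(1+\eta)w^2/2}[e^V](w)\,[e^{-V}](w)\simeq e^{(1+\eta)w^2/2}.$$
The output of Algorithm 1 is $\lambda+(N\mathcal I)^{-1/2}(W+\zeta+\sqrt\eta Z)$, so Lemma A.4 completes the proof. ∎

### A.4 Global estimation

The next two lemmas use Section 4 and Appendix A.1 with $\eta=1$ and the same $K$.

Write a power series in two vector variables as $F(z,y)=\sum_{j,l}z^{\otimes j}\cdot F_{jl}\,y^{\otimes l}$. Here $F_{jl}$ is an operator from $(\mathbb R^d)^{\otimes l}$ to $(\mathbb R^d)^{\otimes j}$, symmetric in its inputs and in its outputs. Define a series in two scalar variables by
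$$\hat F(z,y)=\sum_{j,l}\|F_{jl}\|z^jy^l.$$
Symmetrization is an orthogonal projection, so $\widehat{F_1F_2}\le\hat F_1\hat F_2$ coefficientwise.

**Lemma A.7 (Inversion).** *Suppose $F$ and $\hat F$ are cubic and $F(0,y)=0$. There is a small series $G(w,y)$ with $G(0,y)=0$ such that, modulo $t^{K+1}$,*
$$e^{\partial_z\cdot\partial_s}e^{F(z,y)+G(w,s)}\big|_{z=w,\ s=y}=1.\tag{9}$$

*Proof.* For a directed graph $D$ on $\{1,\dots,m\}$, with loops allowed, define
$$\operatorname{wt}(D)=\prod_{(i,j)\in D}\big(e^{\partial_{z_i}\cdot\partial_{y_j}}-1\big)\prod_{i=1}^mF(z_i,y_i)\Big|_{z_i=w,\ y_i=y}.$$
Only $m\le K$ contributes modulo $t^{K+1}$. Let
$$G=\sum_{m\ge1}\frac{(-1)^m}{m!}\sum_{D\text{ acyclic, weakly connected}}\operatorname{wt}(D).$$

**The identity.** Weights multiply over components. By the exponential formula, $e^G$ is the same sum over all acyclic graphs, including the empty one. In (9), expanding $e^F$ adds a set of new vertices with positive sign. The operator $e^{\partial_z\cdot\partial_s}$ then adds every possible set of edges from new vertices to old ones. The left side of (9) is thus
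$$\sum_{m\ge0}\frac1{m!}\sum_{D\text{ acyclic}}\operatorname{wt}(D)\sum_{A\subseteq\operatorname{sources}(D)}(-1)^{m-|A|}.$$
Every nonempty acyclic graph has a source, so only $m=0$ survives. Such a graph also has a sink, whose $z$-argument is not differentiated. This gives $G(0,y)=0$.

**The bound.** Expand $\operatorname{wt}(D)$ by choosing a coefficient $F_{j_il_i}$ at each vertex and a multiplicity for each edge. Each term is a nonnegative factor, independent of $d$, times a contraction of these coefficients along the edges.

When $D$ is acyclic, a topological ordering writes this contraction as a composition of the operators $F_{j_il_i}\otimes\mathrm{Id}$ and permutations of tensor factors. Its norm is at most $\prod_i\|F_{j_il_i}\|$. Each term is therefore bounded by the corresponding term for $\hat F$, evaluated at $(|w|,|y|)$.

The terms for $\hat F$ are nonnegative, and their sum over *all* weakly connected digraphs is $\log(e^{\partial_z\partial_y}e^{\hat F})$. That series is small by Theorem 4.1. It dominates $G$ in each order and degree, so $G$ is small. ∎

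**Lemma A.8 (Gaussian initial estimate).** *There is an absolute constant $C_1\ge1$ such that, if $N\ge C_bK$, one can use $2N$ samples to compute an estimate $\lambda_1$ within $2e^{-2K}$ of $\mathcal N(\lambda,C_1\kappa I/N)$ in total variation.*

*Proof.* Divide the samples by $\sqrt\kappa$, and continue to write $\xi,\lambda$ for the rescaled quantities. Every unit projection of $\xi$ now has IQR at most one. By (6), the Fisher information $J$ of $\xi+Z$ satisfies $cI\preceq J\preceq I$.

**A coarse estimate.** For each unit vector $u$, there is a known $m_u$ with $\mathbb P(|u\cdot\xi-m_u|\le1)\ge1/2$. The density of $u\cdot(\xi+Z)$ is thus at least $c$ on $[m_u-1,m_u+1]$.

Take the empirical quantile of $N$ values $u\cdot(X_j+Z_j)$ at level $\mathbb P(u\cdot(\xi+Z)\le m_u)$, and subtract $m_u$. By Hoeffding's inequality, this estimates $u\cdot\lambda$ to within $C\sqrt{K/N}$, except with probability $2e^{-5K}$. Do this for every $u$ in a $1/2$-net of size at most $5^d$. Choose $\lambda_0$ to minimize the largest discrepancy between $u\cdot\lambda_0$ and these estimates. Except with probability $e^{-2K}$, the error $\theta=\lambda-\lambda_0$ satisfies $|\theta|\le C\sqrt{K/N}$. Fix such a $\theta$.

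**Redrawing the noise.** For each of the other $N$ samples, draw $Z_j'$ from the conditional law of $Z$ given $\xi+Z=X_j+Z_j-\lambda_0$. Put $\tilde S=N^{-1/2}\sum_jZ_j'$.

Let $Z,Z'$ be conditionally independent copies given $\xi+Z$. Both are standard Gaussian, and $\mathbb EZ'Z^\top=J$. Define
$$m(z,\theta)=\mathbb E\big[e^{z\cdot Z'-z^2/2}\,e^{\theta\cdot Z-\theta^2/2}\big].$$
The Gaussian shift formula gives $\mathbb Ee^{z\cdot\tilde S}=e^{z^2/2}m(z/\sqrt N,\theta)^N$.

The Hermite expansion reads $e^{z\cdot Z-z^2/2}=\sum_j\mathcal H_j(z^{\otimes j})/\sqrt{j!}$, where $\mathcal H_j$ is an isometry from symmetric tensors into $L^2$. By Cauchy–Schwarz, $\|m_{jl}\|\le1$. Also $m_{00}=1$, $m_{11}=J$, and $m_{jl}=0$ when exactly one index is zero. So $\widehat{\log m}$ is dominated coefficientwise by
$$-\log\Big(1-\frac{zy}{(1-z)(1-y)}\Big).$$
Put $y=\sqrt NJ\theta$, so that $|y|\le C\sqrt K$, and define
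$$F(z,y)=N\log m\big(z/\sqrt N,\ J^{-1}y/\sqrt N\big)-z\cdot y.$$
Its nonzero coefficients have $j,l\ge1$ and $j+l\ge3$, and they satisfy $\|F_{jl}\|\le N(C/\sqrt N)^{j+l}$. Hence $F$ and $\hat F$ are cubic at radius $c\sqrt N$. The vector $S=\tilde S-y$ has transform $e^{z^2/2+F(z,y)}$, and both $S$ and $\tilde S$ are light.

**Correction.** Take $G$ from Lemma A.7, and define small series $V$ and $H$ by
$$e^{V(w,s)}=(e^{-\Delta_s/2}e^{G})(w,s-w),\qquad H(w,s,y)=V(w,s+y).$$
Then $V(0,s)=0$, and (9) says that $F\star H=0$. The series $V$ does not depend on $\theta$.

If $\tilde S$ is in range, draw $\zeta\sim\nu_{\tilde S}$ from Lemma A.3. Otherwise set $\zeta=0$. For imaginary $w$ in range, Lemmas A.1–A.3 give
$$\mathbb Ee^{w\cdot(S+\zeta)}\simeq e^{w^2/2}\,\mathbb E\,e^{w\cdot S}[e^H](w,S,y)\simeq e^{w^2}.$$
By Lemma A.4, $\tilde S+\zeta+Z$ is within $e^{-2K}$ of $\mathcal N(y,3I)$. So $\lambda_0+J^{-1}(\tilde S+\zeta+Z)/\sqrt N$ is within $e^{-2K}$ of $\mathcal N(\lambda,3J^{-2}/N)$, a law that does not depend on $\lambda_0$. Average over $\lambda_0$, add Gaussian noise to raise the covariance to $C_1I/N$, and undo the scaling. ∎

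*Proof of Theorem 1.1.* It suffices to obtain covariance at most $(1+C\eta)\mathcal I^{-1}/n$ for $\eta\le1/(8C_1)$. We can then rescale $\eta$ by a constant and add Gaussian noise to reach the stated covariance.

Let
$$K=\lceil d\log(e/\eta)+\log(1/\delta)\rceil,\qquad N_0=\lceil C_1\eta n\rceil,\qquad N=n-2N_0.$$
Then $N\ge(1-4C_1\eta)n$. Condition (3) implies the sample requirements of Lemma A.8 for $N_0$ and of Lemma A.6 for $N$. Lemma A.8 supplies an estimate within $2e^{-2K}$ of one satisfying the hypothesis of Lemma A.6, with $\gamma^2=C_1N/N_0\le1/\eta$. The output is therefore within $3e^{-2K}\le\delta$ of $\mathcal N(\lambda,(1+2\eta)\mathcal I^{-1}/N)$. ∎

## B Lower bound

*Proof of Theorem 1.3.* We use a smooth product version of the sawtooth example of Gupta, Lee, Price and Valiant (2022). Define $\sigma$ and $\omega$ by $\bar\kappa=1+32\sigma^2$ and $\omega^2=\log\sigma$. Give $\xi$ independent coordinates with density proportional to
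$$e^{-x^2/(2\sigma^2)}(1+\cos\omega x).$$
Each coordinate has variance at most $2\sigma^2$, so $\kappa\le\bar\kappa$. Set $n=\lfloor\sigma^2\log\sigma\,\log(d/\delta)/40\rfloor$, and draw $\lambda$ uniformly from $\{0,2\pi/\omega\}^d$.

Direct integration gives $\mathbb E\cos\omega\xi_1\ge1/2$. Integrating by parts against $\sin\omega x$ and applying Cauchy–Schwarz, the smoothed Fisher information of each coordinate is at least
$$\omega^2(\mathbb E\cos\omega\Xi_1)^2\ge\frac{\omega^2e^{-\omega^2}}4=\frac{\omega^2}{4\sigma}.$$
If (4) held with $\eta=1$, rounding each coordinate would recover $\lambda$ with probability at least $1-\delta-2de^{-n/(2\sigma)}$. For $\sigma$ above an absolute constant, this exceeds $1-2\delta$.

On the other hand, a shift by $2\pi/\omega$ leaves the periodic factor unchanged. The two hypotheses for one coordinate thus have KL divergence $2\pi^2/(\sigma^2\log\sigma)$ per sample. By the Bretagnolle–Huber inequality, the Bayes error between two equally likely hypotheses is at least $\frac14e^{-\mathrm{KL}}$, which here is at least $\frac14\sqrt{\delta/d}$. The coordinates are independent, so every procedure recovers $\lambda$ with probability at most
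$$\big(1-\tfrac14\sqrt{\delta/d}\big)^d\le e^{-\sqrt\delta/4}\le1-2\delta.$$
This is a contradiction. ∎

## C The sharp constant for the one-step estimator

*Proof of Proposition 1.4.* Normalize $r=1$ and $\|T\|=1$. Put $\tau=\operatorname{Tr}T$, $L=\log(4/\delta)$ and $q=\sqrt\tau+\sqrt{2L}$. We may assume $\eta$ is small.

The estimator first applies a subgaussian mean estimator (Hopkins, 2020) to $\eta n$ samples. With probability $1-\delta/2$, its error $\theta=\lambda-\lambda_1$ satisfies $|\theta|^2\le C(\operatorname{Tr}\Sigma+\|\Sigma\|L)/(\eta n)$. Fix such a $\theta$. For any $\epsilon=\epsilon(\eta)\in(0,1)$, a large enough $C_\eta$ in (1) ensures
$$|\theta|^2\le\epsilon q/\sqrt n,\qquad q/\sqrt n\le\epsilon/\kappa_0.\tag{10}$$

Using the remaining $N$ samples, the estimator returns $\lambda_1+\mathcal I^{-1}\bar h$. With $S$ as in Lemma A.6, its error is
$$\mathcal I^{-1}\mathbb E[h(\ell_\theta-1-\theta\cdot h)]+\mathcal I^{-1/2}S/\sqrt N.$$
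After multiplication by $M^{1/2}$, the first term has norm at most
$$\|\ell_\theta-1-\theta\cdot h\|_2\le(e^{|\theta|^2}-1-|\theta|^2)^{1/2}\le|\theta|^2.$$

For the second term, the Schwarz lemma applied to (8) gives $|F(z,x)|\le C|z|^2(|z|+|x|)/\rho$. This bound does not use the sample size hypothesis of Lemma A.6. Since $r_0^{-2}\le C\kappa\le C\kappa_0$, (10) gives $(3q+|x|)/\rho\le C\sqrt\epsilon$. For small $\epsilon$, it follows that $\mathbb Ee^{z\cdot S}\le e^{(1+\eta)|z|^2/2}$ for real $|z|\le3q$.

We finish with the Gaussian linearization of Hsu, Kakade and Zhang (2012), truncated in the spirit of Gupta, Lee and Price (2023a). Let $B=M^{1/2}\mathcal I^{-1/2}$, $Y=BS/\sqrt{1+\eta}$ and $\beta=1-\sqrt\tau/q$. Define
$$\varphi(y)=\mathbb E\big[e^{\sqrt\beta\,Z\cdot y}\,;\,|B^\top Z|\le3q\big].$$
Then
$$\mathbb E\varphi(Y)\le\det(I-\beta T)^{-1/2}\le e^{\beta\tau/(2(1-\beta))}=e^{\beta q\sqrt\tau/2}.$$
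For $|y|=q$, a Gaussian shift and Markov's inequality give $\varphi(y)\ge\frac34e^{\beta q^2/2}$. Since $\varphi$ is even and convex, the same bound holds for $|y|\ge q$. Hence
$$\mathbb P(|Y|\ge q)\le\tfrac43e^{-(q-\sqrt\tau)^2/2}=\delta/3.$$
The total error is at most $(1+C\eta)q/\sqrt n$ with probability $1-\delta$. Rescaling $\eta$ completes the proof. ∎
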